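# A sharp recovery threshold for batched reweighted least squares on linear diagonal networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Iteratively reweighted least squares (IRLS) trains a linear diagonal network by alternating a weighted least-squares fit with an update of the weights. Kaushik, Romberg and Muthukumar described any fixed number of its iterates when each fit uses a fresh Gaussian batch. We determine when this batched algorithm recovers a $k$-sparse signal in $\mathbb R^d$. In the noiseless proportional regime, ridgeless IRLS has a sharp phase transition in the batch size $n$. Above an explicit curve, it converges almost surely and at an explicit linear rate, for every signal and every initialization with nonzero entries. Below the curve, recovery has probability zero. Unlike the Donoho–Tanner threshold, this threshold has no logarithm: $n\ge 1.423k$ suffices however small the limiting ratio $k/d$ is, while $n=1.38k$ fails when that ratio is small. We also prove a non-asymptotic bound with noise. For signals whose nonzero entries have comparable size, $O(\log(d/k))$ batches of size $O(k)$ reach any fixed relative accuracy, up to a constant times the noise level. Finally, IRLS is the only power-law reweighting for which almost sure recovery is possible.

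## 1 Introduction

A linear diagonal network writes a regression vector as an entrywise product $\theta=u\odot v$. It is a basic model of feature learning: $v$ decides which coordinates are emphasized, and $u$ fits the data in the resulting representation. A natural way to train it is to solve a least-squares problem for $u$ and then set $v\leftarrow\psi(u,v)$. The choice $\psi(u,v)=|uv|^{1/2}$ is IRLS [8], and other powers of $|uv|$ give linear recursive feature machines (lin-RFM) [15].

Kaushik, Romberg and Muthukumar [11] studied these algorithms when every iteration receives an independent batch of $n$ samples. They found the limiting distribution of each iterate as $n,d\to\infty$ proportionally, and observed numerically that the error on sparse signals falls quickly. Their theorem concerns a fixed number of iterations, so it does not say whether the algorithm finds the signal.

The classical theory suggests an answer. On a single data set, IRLS is a method for $\ell_1$ minimization, which needs about $2k\log(d/k)$ Gaussian samples when $k/d$ is small [9]. The batched algorithm takes only one step on each data set, then discards the data and even the signs of its estimate. One might therefore expect it to need at least that many samples per batch. We show that it needs far fewer, by answering the following questions.

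- What is the smallest batch size at which the algorithm recovers the signal?
- How many batches does it need when $n\ll d$?
- Which reweighting exponents permit exact recovery?

**Contributions:** We study the algorithm with no ridge penalty and no smoothing, so it has no parameter to tune.

**(1)** We find the exact phase transition for recovery in the proportional regime, together with the rate of convergence (Theorem 1). Neither depends on the signal or the initialization. The critical value of $n/k$ is always below $1.423$, and exceeds $1.38$ for very sparse signals (Proposition 1).

**(2)** We prove a global, non-asymptotic error bound that allows noise and arbitrarily large $d/n$ (Theorem 2). For signals with comparable nonzero entries, it gives the optimal order $k\log(d/k)$ for the total number of samples.

**(3)** We show that every smaller exponent fails almost surely, and every larger exponent loses a support coordinate with positive probability (Proposition 2).

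### 1.1 Related work

**IRLS on a fixed data set:** Daubechies et al. [8] proved convergence, with a local linear rate, for smoothed IRLS under the null space property. Kümmerle, Mayrink Verdun and Stöger [12] obtained a global linear rate that deteriorates with $d$. These results need order $k\log(d/k)$ samples in every least-squares problem. Cheng et al. [7] control lin-RFM for low-rank regression at all times when $n\gtrsim d$. The online IRLS method of [14] accumulates all past measurements. Streaming methods of gradient type, such as [17], carry a signed estimate from step to step.

**Precise dynamics of higher-order methods:** The closest work is [11], whose one-step formula motivates our scalar recursion. Sharp predictions with fresh batches were developed for other nonconvex problems in [5, 13]. Celentano et al. [4] give a state evolution for saddle-point updates with reused data. Our question concerns infinite time at finite $d$. On that time scale the weights visit degenerate configurations where such predictions fail, and the loss of one coordinate prevents recovery.

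**Multiplicative noise and persistence:** For stochastic gradient descent, multiplicative noise is known to attract iterates to sparse sets [1, 6], and Lyapunov exponents describe this effect [20]. Our threshold comes from a related mechanism. The idea of proving that a coordinate survives by computing its growth rate when it is small comes from stochastic persistence theory in ecology [2]. We also use perpetuities [19] and the leave-one-out method of random matrix theory [16].

## 2 Background and formulation

**Notation:** Absolute values and powers of vectors are taken entrywise. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $G$ is a standard Gaussian variable, and $\gamma$ is Euler's constant. The signal $\theta^*\in\mathbb R^d$ has support $S$ of size $k\ge1$. Coordinates outside $S$ are called *null*.

**Formulation:** At time $t=0,1,\dots$ the algorithm receives
$$y^{(t)}=X^{(t)}\theta^*+\sigma\epsilon^{(t)},\qquad X^{(t)}\in\mathbb R^{n\times d},\quad n<d,$$
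where all entries of all $X^{(t)}$ and $\epsilon^{(t)}$ are independent standard Gaussians. Starting from a vector $v^{(0)}$ with nonzero entries, it computes
$$
\begin{aligned}
u^{(t+1)}&=\arg\min\{\|u\|:\ X^{(t)}(u\odot v^{(t)})=y^{(t)}\},\\
\theta^{(t+1)}&=u^{(t+1)}\odot v^{(t)},\qquad v^{(t+1)}=|\theta^{(t+1)}|^{\alpha}.
\end{aligned}\tag{1}
$$
Up to the normalization of the data, this is the algorithm of [11] with $\psi(u,v)=|uv|^\alpha$ and vanishing ridge parameter. In terms of the *weights* $w^{(t)}=(v^{(t)})^2$, and with $W=\operatorname{diag}(w^{(t)})$ and $X=X^{(t)}$,
$$\theta^{(t+1)}=WX^\top(XWX^\top)^{-1}y^{(t)}.\tag{2}$$
Almost surely all weights stay positive. Except in Proposition 2 we take $\alpha=1/2$, so that $w^{(t)}=|\theta^{(t)}|$ for $t\ge1$. We call this algorithm *batched IRLS*.

## 3 A sharp threshold for exact recovery

We first work in the proportional regime.

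**Assumption 1.** There is no noise, and $n/d\to\delta$ and $k/d\to s$ as $d\to\infty$, where $0<s<\delta<1$. We set $p=(\delta-s)/(1-s)$.

Nothing is assumed about the sizes of the nonzero entries of $\theta^*$ or of $v^{(0)}$.

The following heuristic explains the form of the threshold. One step maps a null weight $w$ to a multiple of $|G|\,w/(w+\rho)$, where $\rho$ solves $\sum_jw_j/(w_j+\rho)=n$. The variable $Y=\rho/w$ therefore evolves as $Y\mapsto(1+Y)/(c|G|)$, with $c$ common to all null coordinates. Near the signal, the support accounts for $k$ of the $n$ degrees of freedom, which forces $\mathbb E[1/(1+Y)]=p$.

For $c>c_*:=\exp(-\mathbb E\log|G|)=\sqrt{2e^\gamma}$, the stationary solution of this recursion is the perpetuity
$$Y_c=\sum_{l\ge1}\ \prod_{i=1}^l\frac1{c|G_i|},\qquad G_i\ \text{i.i.d. }\mathcal N(0,1).$$
There is a unique $c=c(p)>c_*$ with $\mathbb E[1/(1+Y_c)]=p$ (Appendix C). With this value of $c$, define
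$$\Delta(p)=\frac{p}{c^2\,\mathbb E\big[Y_c/(1+Y_c)^2\big]},\qquad \Lambda=\frac12\log\frac{s\,\Delta(p)}{\delta-s}.\tag{3}$$
Our main result, proved in Appendix A, identifies $(1+\Delta(p))k$ as the critical batch size.

**Theorem 1.** *Under Assumption 1, for every $\varepsilon>0$ there is $d_0$ such that the following holds for all $d\ge d_0$, every $\theta^*$ with $k$ nonzero entries, and every $v^{(0)}$ with nonzero entries.*

*(a) If $\delta/s>1+\Delta(p)$, then almost surely $\theta^{(t)}\to\theta^*$ and*
$$\limsup_{t\to\infty}\Big|\frac1t\log\|\theta^{(t)}-\theta^*\|-\Lambda\Big|\le\varepsilon.$$

*(b) If $\delta/s<1+\Delta(p)$, then $\mathbb P(\theta^{(t)}\to\theta^*)=0$.*

The probabilities are exactly one and zero at finite $d$. The theorem does not bound the time before the linear rate sets in; Section 4 does so for larger batches.

The main technical tool is a finite-dimensional comparison between two coordinates (Lemma 1). It holds for all weights, however degenerate, and follows from rotating the corresponding pair of columns of $X$. From it we obtain a Lyapunov function that keeps the null weights on a common scale. Most steps are then described by the scalar recursion, and the others contribute little. The same comparison, together with the one-step Gaussian limit, shows that a support coordinate with a very small weight grows relative to the null coordinates. This is why local stability implies global convergence.

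### 3.1 Application to very sparse signals

The threshold can be located without simulation. The next result is proved in Appendix C.

**Proposition 1.** *For all $p\in(0,1)$ we have $\Delta(p)<(\pi e^\gamma)^{-1/2}<0.423$. Moreover,*
$$\liminf_{p\to0}\Delta(p)\ge\big(c_*+(1-\sqrt{2/\pi})\,c_*^2\big)^{-1}>0.383.$$

Thus recovery holds whenever $\delta\ge1.423s$, and fails for $s<\delta\le1.38s$ when $s$ is small. The threshold for $\ell_1$ minimization on one batch is $\delta\sim2s\log(1/s)$. Fresh batches therefore change the number of samples needed in each solve by an unbounded factor.

Informally, each step multiplies a null weight by the corresponding entry of a dual vector. With reused data these multipliers settle down, and the largest of them must be at most one. With fresh data they are redrawn at every step, and only their geometric mean matters. No information-theoretic limit is violated, since many batches are used.

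### 3.2 Other reweighting exponents

The following is proved in Appendix D.

**Proposition 2.** *Let $\sigma=0$ and $2\le k<n<d$, and fix any initialization with nonzero entries.*

*(a) If $0<\alpha<1/2$, then $\mathbb P(\theta^{(t)}\to\theta^*)=0$.*

*(b) If $\alpha>1/2$, then $\mathbb P(\theta^{(t)}_j\to0)>0$ for every $j\in S$.*

In the noisy, regularized experiments of [11], heavier reweightings performed better over a few iterations. Part (b) shows a cost of larger exponents: they can discard a true feature permanently.

## 4 Small batches and the total number of samples

We now allow noise and drop the proportional scaling. Fix any nonempty set $S_1\subseteq S$, thought of as the large coordinates, and put
$$k_*=\max\Big\{k,\ \frac{\|\theta^*\|^2+\sigma^2}{\min_{j\in S_1}(\theta_j^*)^2}\Big\},\qquad \sigma_*^2=\sigma^2+\|\theta^*_{S\setminus S_1}\|^2.$$
The algorithm does not use these quantities.

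**Theorem 2.** *There is a universal constant $C$ with the following property. Let $v^{(0)}=\mathbf 1$ and $Ck_*\le n\le d/5$. For each $t\ge0$ and $\zeta\in(0,1)$, with probability at least $1-\zeta$,*
$$\|\theta^{(t+1)}-\theta^*\|\le C_\zeta\Big[\sigma_*+\Big(\frac dn\Big)^{1/32}\Big(\frac{k_*}n\Big)^{t/128}\|\theta^*\|\Big],$$
*where $C_\zeta$ depends only on $\zeta$.*

Suppose that $\sigma\le\|\theta^*\|$ and that the nonzero entries have comparable magnitudes, as for the Bernoulli signals in [11]. Taking $S_1=S$ gives $k_*=O(k)$. Batches of size $O(k)$ then reach error $O(\sigma+\varepsilon\|\theta^*\|)$ after $O(\log(d/k)+\log(1/\varepsilon))$ iterations.

At fixed accuracy, the total is $O(k\log(d/k))$ samples. At a fixed signal-to-noise ratio this order is necessary by Fano's inequality: each sample carries $O(1)$ bits, and there are $\exp(\Omega(k\log(d/k)))$ well-separated signals.

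For an arbitrary $k$-sparse signal and $\varepsilon\le1$, take $S_1=\{j:|\theta_j^*|\ge\varepsilon\|\theta^*\|/\sqrt k\}$. The same error and iteration count then hold with batches of size $O(k/\varepsilon^2)$.

## 5 Conclusion

Batched IRLS has its own phase transition, governed by a perpetuity and lying within a factor $1.423$ of the number of nonzero parameters. With batches a constant factor larger, it also attains the optimal order of total sample size for signals with comparable entries. We have not bounded the length of the transient just above the threshold, and we have not proved the sharp constant when $k=o(d)$. The thresholds for alternating minimization and for grouped reweighting also remain open.

## References

[1] M. Andriushchenko, A. Varre, L. Pillaud-Vivien, N. Flammarion. SGD with large step sizes learns sparse features. arXiv:2210.05337.

[2] M. Benaïm, S. Schreiber. Persistence and extinction for stochastic ecological models with internal and external variables. *J. Math. Biol.* 79, 2019.

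[3] A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8, 2001.

[4] M. Celentano, C. Cheng, A. Pananjady, K. A. Verchand. State evolution beyond first-order methods I. arXiv:2507.19611.

[5] K. A. Chandrasekher, A. Pananjady, C. Thrampoulidis. Sharp global convergence guarantees for iterative nonconvex optimization with random data. *Ann. Statist.* 51, 2023.

[6] F. Chen, D. Kunin, A. Yamamura, S. Ganguli. Stochastic collapse: how gradient noise attracts SGD dynamics towards simpler subnetworks. arXiv:2306.04251.

[7] A. Cheng, B. T. Kiani, Y. M. Lu, A. Radhakrishnan. Exact dynamics and finite-sample trajectory recovery of linear recursive feature machines. arXiv:2610.09196.

[8] I. Daubechies, R. DeVore, M. Fornasier, C. S. Güntürk. Iteratively reweighted least squares minimization for sparse recovery. *Comm. Pure Appl. Math.* 63, 2010.

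[9] D. Donoho, J. Tanner. Counting faces of randomly projected polytopes when the projection radically lowers dimension. *J. Amer. Math. Soc.* 22, 2009.

[10] N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. *SIAM Rev.* 53, 2011.

[11] C. Kaushik, J. Romberg, V. Muthukumar. Precise asymptotics of reweighted least-squares algorithms for linear diagonal networks. arXiv:2406.02769.

[12] C. Kümmerle, C. Mayrink Verdun, D. Stöger. Iteratively reweighted least squares for basis pursuit with global linear convergence rate. arXiv:2012.12250.

[13] M. Lou, K. A. Verchand, A. Pananjady. Hyperparameter tuning via trajectory predictions: stochastic prox-linear methods in matrix sensing. Preprint, 2024.

[14] S. Mukherjee et al. Online reweighted least squares algorithm for sparse recovery and application to short-wave infrared imaging. arXiv:1706.09585.

[15] A. Radhakrishnan, M. Belkin, D. Drusvyatskiy. Linear recursive feature machines provably recover low-rank matrices. arXiv:2401.04553.

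[16] J. Silverstein, Z. Bai. On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *J. Multivariate Anal.* 54, 1995.

[17] J. Steinhardt, S. Wager, P. Liang. The statistics of streaming sparse regression. arXiv:1412.4182.

[18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[19] W. Vervaat. On a stochastic difference equation and a representation of non-negative infinitely divisible random variables. *Adv. Appl. Probab.* 11, 1979.

[20] L. Ziyin, B. Li, T. Galanti, M. Ueda. Type-II saddles and probabilistic stability of stochastic gradient descent. arXiv:2303.13093.

## A Proof of main results

### A.1 Notation and background

**Notation.** Let $N$ be the set of null coordinates, $D=d-k$ and $m=n-k$. We write $\langle f_i\rangle=D^{-1}\sum_{i\in N}f_i$.

Constants $C$ may change from line to line. They depend only on $(\delta,s)$ in the setting of Theorem 1 and are universal in that of Theorem 2. Letter subscripts indicate further dependence. We write $Z\preccurlyeq x$ if each moment of $|Z|/x$ is bounded by a constant, once $n$ exceeds a constant depending on the order of the moment. Such bounds can be multiplied, by Hölder's inequality. Only finitely many moments are used.

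**One step.** Fix weights $w$ and draw a batch $(X,y)$, where $X$ has columns $x_j$. Put
$$A=XWX^\top,\quad\beta=A^{-1}y,\quad z=X^\top\beta,\quad\theta^+=Wz,\quad w^+=|\theta^+|.$$
A superscript $+$ denotes a quantity after the step. For $I\subseteq[d]$, let $A_{-I}=\sum_{l\notin I}w_lx_lx_l^\top$. When this matrix is invertible, put
$$\beta_{-I}=A_{-I}^{-1}(y-X_I\theta_I^*),\qquad Q_I=X_I^\top A_{-I}^{-1}X_I.$$
The pair $(A_{-I},\beta_{-I})$ is independent of $X_I$. Rearranging $A\beta=y$ gives
$$\beta=\beta_{-I}+A_{-I}^{-1}X_I(\theta_I^*-W_Iz_I),\qquad(\mathrm{Id}+Q_IW_I)z_I=Q_I\theta_I^*+X_I^\top\beta_{-I}.\tag{4}$$
In particular, with $q_j=Q_{\{j\}}$,
$$z_j=\frac{q_j\theta_j^*+x_j^\top\beta_{-j}}{1+w_jq_j}.\tag{5}$$
We define $\rho,a_j,b_j,\tau$ as functions of $w$ by
$$a_j=\frac{w_j}{w_j+\rho},\quad\sum_{j=1}^da_j=n,\quad b_j=1-a_j,\quad\tau^2=\frac{\sum_j(\theta_j^*b_j)^2}{\rho^2\sum_ja_jb_j}.\tag{6}$$

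**Standard facts.** We use the following; see [10, 18] for the first three.

- **(F1)** If $Z$ is a standard Gaussian $n_1\times n_2$ matrix with $n_2\ge(1+1/C)n_1$ and $n_2\ge n/C$, then $\|(ZZ^\top)^{-1}\|\preccurlyeq1/n_2$. This norm is $O(1/n_2)$ outside an event of probability exponentially small in $n_2$. Also $\mathbb E(ZZ^\top)^{-1}=\mathrm{Id}/(n_2-n_1-1)$.
- **(F2)** For fixed $f_j\ge0$, we have $\|\sum_jf_jx_jx_j^\top\|\preccurlyeq\sum_jf_j+n\max_jf_j$.
- **(F3)** (Hanson–Wright) For standard Gaussian $x$, $\mathbb P(|x^\top Mx-\operatorname{tr}M|>u)\le2\exp(-C^{-1}\min\{u^2/\|M\|_F^2,\ u/\|M\|\})$.
- **(F4)** (Carbery–Wright [3]) A nonzero quadratic polynomial $f$ of a Gaussian vector satisfies $\mathbb P(|f|\le u\|f\|_{L^2})\le C\sqrt u$.
- **(F5)** If a martingale has $M_0=0$ and increments of second moment at most $K$, then $\mathbb P(\exists t:|M_t|>B+\varepsilon t)\le CK/(\varepsilon B)$. This is Kolmogorov's inequality applied on dyadic time ranges.

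**The spread of the null weights.** Set $r=D$ for Theorem 1 and $r=4n$ for Theorem 2. Let $J$ index the $r$ largest null weights. For $\eta>0$, define $\mu_\eta$ and $V_\eta$ by
$$\mu_\eta^{-\eta}=\min\frac1r\sum_{\mathcal B}w(\mathcal B)^{-\eta},\qquad V_\eta=\frac1r\sum_{i\in J}(w_i/\mu_\eta)^\eta.$$
The minimum is over partitions of $N$ into $r$ nonempty blocks $\mathcal B$, and $w(\mathcal B)=\sum_{i\in\mathcal B}w_i$. The *spread* $V_\eta$ depends only on ratios of null weights. For $r=D$ it equals $\langle w_i^\eta\rangle\langle w_i^{-\eta}\rangle\ge1$.

Let $\ell=\lfloor m/2\rfloor$ and let $\omega$ be the $\ell$th largest null weight. Let $\bar S$ consist of $S$ and the indices of the $\ell$ largest null weights.

Fix $\eta=\eta_0/2$, with $\eta_0$ from Lemma 2, and write $\mu=\mu_\eta$, $V=V_\eta$ and $V_t=V(w^{(t)})$. That lemma gives
$$\mathbb EV^+\le(1-1/C_0)V+C_0,\tag{7}$$
and the same for $V_{2\eta}$. Since $V^2\le V_{2\eta}$, we have $\sup_t\mathbb EV_t^2\le V_{2\eta}(w^{(0)})+C$. Summing (7) gives
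$$\sum_{t=t_1}^{t_2-1}V_t\le C(V_{t_1}+t_2-t_1)+M_{t_2}-M_{t_1},\tag{8}$$
where $M$ is a martingale whose increments have second moment at most $C\sup_t\mathbb EV_t^2$.

### A.2 Proof of Theorems 1 and 2

**Proof of Theorem 1.** All $o(1)$ terms refer to $d\to\infty$. They are uniform over the signals, weights and indices under consideration, because Lemma 3 holds along arbitrary sequences.

Let $L=\langle\log w_i\rangle$. Jensen's inequality gives $\langle(w_i/e^L)^{\pm\eta}\rangle\le V$. Hence
$$\big\langle\mathbf 1\{|\log w_i-L|>x\}\big\rangle\le2Ve^{-\eta x}.\tag{9}$$
We always have $\langle a_i\rangle\ge m/D=p+o(1)$. Together with (9), this yields
$$\log\rho\le L+C(1+\log V),\quad\text{and}\quad\log\rho\ge L-C(1+\log V)\ \text{ if }\langle a_i\rangle\le\tfrac{1+p}2.\tag{10}$$

**Step 1: The growth rate near the signal.** Let
$$\mathcal U=\{w>0:\|w-|\theta^*|\|_\infty\le\varrho\},$$
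where $\varrho\le d^{-3}\min_S|\theta_j^*|$ is given by Lemma 4. On $\mathcal U$ we have $m\le\sum_Na_i\le D\varrho/\rho$, so $\rho\le d\varrho$. Thus $b_j=O(d^{-2})$ and $|\theta_j^*|b_j/\rho=1+o(1)$ for $j\in S$. It follows that
$$\langle a_i\rangle=p+o(1),\qquad\tau^2=\frac{(1+o(1))k}{D\langle a_ib_i\rangle+o(1)}.\tag{11}$$

Define the *confined chain* as follows. Whenever an update leaves $\mathcal U$, reset the support weights to $|\theta_S^*|$, and multiply all null weights by a common factor so that the largest is $\varrho$. This does not change $V$, so (7) and (8) still hold. Let $\xi_t=\langle\log|z_i|\rangle$ at step $t$. This is the increment of $L$ before any reset.

We claim that for each $\varepsilon>0$ there is $T$ such that, for all large $d$ and all $w^{(0)}\in\mathcal U$,
$$\Big|\mathbb E\sum_{t<T}\xi_t-T\Lambda\Big|\le\varepsilon TV_0.\tag{12}$$
Lemma 4, (7) and concavity give $\mathbb E\xi_t^2\le C(1+\log V_0)^2$ for all $t$. This proves (12), for every $T$, when $V_0$ exceeds some $K=K(\varepsilon)$.

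Now take any sequence of starting points with $V_0\le K$. By (10) and (11), along a subsequence the empirical law of $(Y_i)_{i\in N}$, where $Y_i=\rho/w_i$, converges weakly to a law $\nu_0$ on $(0,\infty)$. It satisfies $\mathbb E_{\nu_0}[1/(1+Y)]=p$ and $\mathbb E_{\nu_0}Y^\eta\le C_K$. Let $(\nu_t,c_t)$ be the scalar recursion of Appendix C started from $\nu_0$.

By Lemma 3(b) and Chebyshev's inequality, the empirical law of $(Y_i,z_i/(\tau b_i))_{i\in N}$ converges in probability to $\nu_0\otimes\mathcal N(0,1)$. Since $w_ib_i=\rho a_i$, the empirical law of $w_i|z_i|/(\rho\tau)$ converges to that of $|G|/(1+Y)$. The first relation in (11) fixes the scale at the next step, so the empirical law of the new $Y_i$ converges to $\nu_1$. By induction, the empirical law at each fixed time $t$ converges in probability to $\nu_t$.

Each $V_t$ is bounded in probability, so the averages of the logarithms converge as well. Using $L=\log\rho-\langle\log Y_i\rangle$ and (11), we obtain
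$$\xi_t\ \xrightarrow{\ P\ }\ \frac12\log\frac{s}{(1-s)\,c_t^2\,\mathbb E_{\nu_t}[Y/(1+Y)^2]}+\mathbb E_{\nu_t}\log Y-\mathbb E_{\nu_{t+1}}\log Y.$$
The $L^2$ bound upgrades this to convergence of expectations. The last two terms telescope, and $|\mathbb E_{\nu_t}\log Y|\le C_K$ by (7) and (10). By Lemma 5, the first term tends to $\Lambda$ as $t\to\infty$, uniformly over the possible $\nu_0$. Choosing $T$ large proves (12).

Fix a large $d$, and split time into blocks of length $T$. By (12), the sum of $\xi_t-\Lambda$ over the first $l$ blocks is a martingale plus an error of at most $\varepsilon T\sum_{i<l}V_{iT}$. The sequence $(V_{iT})_i$ satisfies (7) and (8) with constants independent of $T$. So this error is at most $C\varepsilon T(V_0+l)$ plus another martingale.

We apply (F5) to both martingales, using $V_{2\eta}\le D^2V^2$ at time zero. Incomplete blocks are handled by Chebyshev's inequality and a union bound. After renaming $\varepsilon$, we conclude that for each $\varepsilon>0$, all large $d$ and every $K$,
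$$\lim_{B\to\infty}\ \sup_{w^{(0)}\in\mathcal U,\ V_0\le K}\mathbb P\Big(\exists t:\Big|\sum_{i<t}\xi_i-t\Lambda\Big|>B+\varepsilon t\Big)=0.\tag{13}$$

**Step 2: Failure below the threshold and local convergence above it.** Let $F=X_S^\dagger X_N$. Since $X\theta^+=X\theta^*$, we have $\theta_S^+-\theta_S^*=-F\theta_N^+$. For the original chain and $t\ge1$, this gives
$$e^{L_t}\le\|\theta^{(t)}-\theta^*\|\le(1+\|F_{t-1}\|)\sqrt D\,(DV_t)^{1/\eta}e^{L_t}.\tag{14}$$
Both $V_t$ and $\|F_t\|$ have bounded means. Hence, with probability tending to one as $B\to\infty$, both are at most $B(1+t)^2$ for all $t$.

If $\theta^{(t)}\to\theta^*$, the chain stays in $\mathcal U$ from some time $t_0$ on. It then agrees with the confined chain started at $t_0$. Applying (13) at each deterministic $t_0$, and then (14), shows that the rate bound in (a) holds almost surely on the event of convergence. Below the threshold we have $\Lambda>0$, and taking $\varepsilon<\Lambda$ shows that this event is null. This proves (b).

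From now on let $\Lambda<0$ and $\varepsilon<|\Lambda|$. It remains to prove almost sure convergence. Let $\mathcal U_1$ be the set of weights with $\|w-|\theta^*|\|_\infty\le\varrho_1$ whose null entries are within a factor $3$ of one another. On this set $V\le3$.

Choose $B$, independently of $\varrho_1\le\varrho$, so that from any point of $\mathcal U_1$ the following event has probability at least $1/2$ for the confined chain: for all $t$,
$$\sum_{i<t}\xi_i\le B+(\Lambda+\varepsilon)t,\qquad V_t,\ \|F_t\|\le B(1+t)^2.$$
On this event, up to and including the first update that leaves $\mathcal U$, the right side of (14) is at most $C_{d,B}\,\varrho_1(1+t)^Ce^{(\Lambda+\varepsilon)t}$. For small $\varrho_1$ this is always below $\varrho$, so no reset occurs. Therefore
$$\mathbb P(\theta^{(t)}\to\theta^*)\ge1/2\quad\text{whenever }w^{(0)}\in\mathcal U_1.\tag{15}$$

**Step 3: No support coordinate is lost.** For $j\in S$ and a small $\eta'>0$, let $H_j=\langle(w_i/w_j)^{\eta'}\rangle$. For all weights, Lemma 1 gives
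$$\mathbb EH_j^+\le e^{C_1\eta'}(H_j+1).\tag{16}$$
We claim that if $\eta'$ is below a constant, then for every $K$ and all large $d$,
$$\mathbb EH_j^+\le e^{-p\eta'/2}H_j+C_{d,K}\qquad\text{when }V\le K.\tag{17}$$
We may assume that $w_j\le d^{-1}\min_Nw_i$, since otherwise $H_j\le C_{d,K}$ and (16) suffices. Let $\varepsilon_1>0$ be a small constant depending on $K$.

*Suppose that $\rho\ge\varepsilon_1e^L$.* By (9) and (10), Lemma 3 applies, and $b_j\to1$. Lemma 1 bounds $\mathbb E|z_i/z_j|^{1/8}$, so $|z_i/z_j|^{\eta'}$ is uniformly integrable. Apply Lemma 3(b,c), and use the Cauchy–Schwarz inequality in any subsequential limit. For $i\in N$ this gives
$$\mathbb E|z_i/z_j|^{\eta'}\le b_i^{\eta'}\big(\mathbb E|G|^{2\eta'}\,\mathbb E|G|^{-2\eta'}\big)^{1/2}+o(1)\le e^{C\eta'^2}b_i^{\eta'}+o(1).$$
Since $b_i$ decreases with $w_i$, Chebyshev's sum inequality and Jensen's inequality give
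$$\mathbb EH_j^+\le\big(e^{C\eta'^2}\langle b_i\rangle^{\eta'}+o(1)\big)H_j.$$
As $\langle b_i\rangle\le1-p+o(1)$, this proves (17) in this case.

*Suppose that $\rho<\varepsilon_1e^L$.* Increase all support weights continuously to infinity. Then $\rho$ increases to the value at which $\langle a_i\rangle=m/D$. By (10), that value exceeds $\varepsilon_1e^L$ if $\varepsilon_1$ is small. So there are weights $\tilde w\ge w$, with the same null entries, for which $\tilde\rho=\varepsilon_1e^L$.

Lemma 3(a) applies to $\tilde w$, and $Q_{\{i,j\}}$ is decreasing in the weights. Hence $\|Q_{\{i,j\}}^{-1}\|\le2\varepsilon_1e^L$ with probability $1-o(1)$, also for $w$. In Lemma 1 we then have $\chi\le3\varepsilon_1e^L/w_i$ with probability $1-o(1)$, and $\chi\le1$ always. Since $(e^L/w_j)^{\eta'}\le H_j$,
$$\mathbb EH_j^+\le e^{C_1\eta'}\big((3\varepsilon_1)^{\eta'}+o(1)\big)H_j.$$
Taking $3\varepsilon_1\le e^{-C_1-1}$ completes the proof of (17).

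We now choose the constants in order. Take $\eta'$ so small that also $e^{C_1\eta'}(1-\frac1{2C_0})<1$. Take $\kappa>0$ with $e^{-p\eta'/2}(1+\kappa C_0)<1$. By (7), the ratio $\mathbb E(1+\kappa V^+)/(1+\kappa V)$ is always at most $1+\kappa C_0$. Take $K$ so large that it is at most $1-\frac1{2C_0}$ when $V>K$.

Let $\Psi=[(1+\kappa V)\sum_{j\in S}H_j]^{1/2}$. Apply Cauchy–Schwarz, with (17) when $V\le K$ and (16) otherwise. For some $\vartheta<1$ we obtain
$$\mathbb E\Psi^+\le\vartheta\Psi+C_d\sqrt{1+\kappa V}.$$
Thus $\sup_t\mathbb E(\Psi_t+V_t)<\infty$, and Fatou's lemma gives $\liminf_t(\Psi_t+V_t)<\infty$ almost surely. Consequently, there is almost surely an integer $K'$ such that the chain visits
$$\mathcal C_{K'}=\{w:\max_{i\in N}w_i\le K'\min_{j\in[d]}w_j\}$$
infinitely often.

**Step 4: Global convergence.** We show that one step leads from $\mathcal C_{K'}$ to $\mathcal U_1$ with probability bounded below. The update is invariant under scaling of $w$, so take $\max_Nw_i=1$.

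Let $\mathcal K=\{e\in\mathbb R^N:X_Ne\in\operatorname{span}X_S\}$. Given $X_S$, the matrix $F$ is a nondegenerate Gaussian, and $\mathcal K$ is an independent uniform subspace of dimension $d-n$. So the law of $(F,\mathcal K)$ has full support.

The interpolants are the vectors $(\theta_S^*-Fe,\,e)$ with $e\in\mathcal K$, and $\theta^+$ minimizes $\theta^\top W^{-1}\theta$ among them. Put $g=W_S^{-1}\theta_S^*$ and $\hat g=g/\|g\|$, and write $F=\varepsilon_2F_0$. Then $\theta_N^+=\varepsilon_2\|g\|e_0$, where
$$e_0=\arg\min_{e\in\mathcal K}\ e^\top\big(W_N^{-1}+\varepsilon_2^2F_0^\top W_S^{-1}F_0\big)e-2\hat g^\top F_0e.$$
Since $W_N^{-1}\succeq\mathrm{Id}$, the vector $e_0$ is continuous in $(\varepsilon_2,F_0,\mathcal K,W^{-1},\hat g)$. The last two arguments range over a compact set if we allow zeros in $W_S^{-1}$.

Fix a subspace $\mathcal K_0$ of dimension $d-n$ containing $\mathbf 1$. At $\varepsilon_2=0$, $\mathcal K=\mathcal K_0$ and $F_0=\hat g\mathbf 1^\top W_N^{-1}$, we have $e_0=\mathbf 1$. By uniform continuity, $e_0\in[\frac12,\frac32]^N$ within a fixed distance of these values. As $\|g\|\le K'\|\theta^*\|$, for a small fixed $\varepsilon_2$ this implies $w^+\in\mathcal U_1$.

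Thus $w^+\in\mathcal U_1$ whenever $(F,\mathcal K)$ lies in a certain ball, whose radius is fixed and whose center lies in a compact set. Such balls have probability bounded below.

By (15), the conditional probability of convergence is therefore bounded below on each $\mathcal C_{K'}$. By Step 3 it almost surely does not tend to zero. Lévy's zero–one law says that it tends to the indicator of convergence. This proves (a). ∎

**Proof of Theorem 2.** Here $r=4n\le D$ and $k\le n/4$. Define
$$\Gamma=1+V^{1/\eta},\qquad h_j=\mu/w_j,\qquad\mathcal E^2=\sigma_*^2+\sum_{j\in S_1}(\theta_j^*)^2\min(1,h_j^2).$$

**Step 1: Moment bounds.** The definition of $V$ gives $\omega\le C\Gamma\mu$. By Lemma 2, for $j\in S$,
$$\|A_{-j}^{-1}\|\preccurlyeq\frac1{n\mu},\qquad\|A_{-\bar S}\|\preccurlyeq\Gamma n\mu,\qquad\frac1{q_j}\preccurlyeq\Gamma\mu.$$
Hence $A^{-1}x_j=A_{-j}^{-1}x_j/(1+w_jq_j)$ has norm $\preccurlyeq\Gamma\min(1,h_j)/(\mu\sqrt n)$.

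Changing the signs of columns leaves $A$ unchanged. We may therefore apply Khintchine's inequality to $\sum_j\theta_j^*A^{-1}x_j$, followed by Minkowski's inequality. Adding the noise term $\sigma A^{-1}\epsilon$, we get
$$\|\beta\|\preccurlyeq\frac{\Gamma\mathcal E}{\mu\sqrt n}.\tag{18}$$
The same bound holds for $\beta_{-j}$, $j\in S$, by applying this argument with column $j$ deleted.

Next we bound $\mu^+$. Let $\Sigma=\sum_{i\notin\bar S}w_i^+$. In any partition of $N$ into $r$ blocks, at least $r/2$ blocks avoid $\bar S$. At least $r/4$ of them have new weight at most $4\Sigma/r$. So $\mu^+\le C\Sigma/n$. By Cauchy–Schwarz,
$$\Sigma^2\le\Big(\sum_{i\notin\bar S}w_i\Big)\,\beta^\top A_{-\bar S}\,\beta,$$
and the first factor is at most $C\Gamma n\mu$. With $\tilde\theta_j=\theta_j^*+x_j^\top\beta_{-j}/q_j$, we conclude that
$$\mu^+\preccurlyeq\frac{\Gamma^2\mathcal E}{\sqrt n},\qquad\tilde\theta_j-\theta_j^*\preccurlyeq\frac{\Gamma^2\mathcal E}{\sqrt n}\quad(j\in S).\tag{19}$$

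Finally, $\sum_{i\notin\bar S}(\theta_i^+)^2\le\omega\,\beta^\top A_{-\bar S}\beta$. The interpolation constraint gives $(\theta^+-\theta^*)_{\bar S}=X_{\bar S}^\dagger(\sigma\epsilon-A_{-\bar S}\beta)$. Since $|\bar S|\le5n/8$, (F1) and (18) yield
$$\|\theta^+-\theta^*\|\preccurlyeq\Gamma^2\mathcal E.\tag{20}$$

**Step 2: Contraction of a potential.** Let $\phi(h)=\min(h^2,h^{1/16})$ and $\Phi=\sum_{j\in S_1}(\theta_j^*)^2\phi(h_j)$, so that $\mathcal E^2\le\sigma_*^2+\Phi$. For $j\in S_1$, put
$$\kappa_j=\frac{\mathcal E}{\sqrt n\,|\theta_j^*|}\le\sqrt{k_*/n},\qquad U_j=\frac{|\theta_j^*|}{|\tilde\theta_j|}.$$
By (5) and (19),
$$h_j^+=\frac{\mu^+}{|\tilde\theta_j|}\Big(1+\frac{h_j}{\mu q_j}\Big)\le\Gamma^3\kappa_j(1+h_j)\,\Xi_jU_j,\qquad\text{with }\Xi_j\preccurlyeq1.$$

Given the noise and the other columns, $q_j\tilde\theta_j$ is a quadratic polynomial in $x_j$ with mean $\theta_j^*\operatorname{tr}A_{-j}^{-1}$. By (F4), the ratio of this mean to $q_j\tilde\theta_j$ has a bounded absolute moment of order $1/3$. Since $q_j/\operatorname{tr}A_{-j}^{-1}$ has mean one, Hölder's inequality gives $\mathbb EU_j^{1/4}\le C$. Thus $\mathbb E(\Xi_jU_j)^{1/8}\le C$. Also, (19) gives $\mathbb P(U_j>2)\le C\Gamma^8\kappa_j^4$.

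If $h_j\ge1$, the bound $\phi(h)\le h^{1/16}$ gives $\mathbb E\phi(h_j^+)\le C\Gamma\kappa_j^{1/16}\phi(h_j)$.

If $h_j<1$, use $\phi(h)\le h^2$ on $\{U_j\le2\}$. On the complement, use $\phi(h)\le h^{1/16}$ and Cauchy–Schwarz. This gives $\mathbb E\phi(h_j^+)\le C\Gamma^6\kappa_j^2$.

Since $\sum_{S_1}(\theta_j^*)^2\kappa_j^2\le\mathcal E^2k/n$, the two cases combine to give
$$\mathbb E\Phi^+\le C\Gamma^6(k_*/n)^{1/32}(\Phi+\sigma_*^2).\tag{21}$$

**Step 3: Iterating the contraction.** By (21), we can write
$$\Phi_{t+1}=C\Gamma_t^6(k_*/n)^{1/32}f_t\,(\Phi_t+\sigma_*^2),$$
where $f_t\ge0$ has conditional mean at most one.

At the initialization, $V_{2\eta}\le1$, so $\sup_t\mathbb EV_t^2\le C$. By (8) and Chebyshev's inequality, the sum of $V$ over a given window of length at most $2^i$ exceeds $C2^i$ with probability at most $C2^{-i}$. Take a union bound over large $i$, and apply Markov's inequality to the products of the $f$'s. With probability at least $1-\zeta/2$, for all $l\le t$,
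$$\sum_{i=t-l}^{t-1}V_i\le C_\zeta+Cl,\qquad\prod_{i=t-l}^{t-1}f_i\le C_\zeta2^l.$$

We have $\log\Gamma\le V/\eta$. So on this event, the product of the last $l$ multipliers in the recursion for $\Phi$ is at most $C_\zeta(C(k_*/n)^{1/32})^l$. When $n/k_*$ exceeds a universal constant, this is at most $C_\zeta(k_*/n)^{l/64}$. Hence
$$\Phi_t\le C_\zeta\big(\sigma_*^2+(k_*/n)^{t/64}\Phi_0\big).$$
Initially $\mu\le d/n$, so $\Phi_0\le(d/n)^{1/16}\|\theta^*\|^2$. The theorem follows from (20), $\mathbb EV_t\le C$ and Markov's inequality. ∎

## B Technical lemmas

**Lemma 1.** *Let $2\le n\le d-2$, $i\in N$ and $j\ne i$. Put*
$$R=Q_{\{i,j\}}^{-1},\qquad\chi=\max_{0\le x\le\|R\|}\frac{w_j+x}{w_i+x}\le\max(1,w_j/w_i).$$
*There is a universal constant $C_1$ such that, for $0<\eta\le1/8$,*
$$\mathbb E|z_i/z_j|^\eta\le e^{C_1\eta}\,\mathbb E\chi^\eta.$$
*If $j\in N$, the factor $e^{C_1\eta}$ can be replaced by $e^{C_1\eta^2}$.*

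*Proof.* Let $I=\{i,j\}$, $g=RX_I^\top\beta_{-I}$ and $\tilde R=(\operatorname{tr}R)\mathrm{Id}-R$. The matrix $\tilde R$ is the adjugate of $R$ and has the same eigenvalues. Equation (4) reads $(W_I+R)z_I=\theta_j^*e_2+g$, so by Cramer's rule,
$$\frac{z_i}{z_j}=\frac{e_1^\top(w_j\mathrm{Id}+\tilde R)(\theta_j^*e_2+g)}{e_2^\top(w_i\mathrm{Id}+\tilde R)(\theta_j^*e_2+g)}.$$
For a rotation $O$, replacing $X_I$ by $X_IO$ preserves its law and sends $(\tilde R,g)$ to $(O^\top\tilde RO,O^\top g)$. We may therefore condition on $(\tilde R,g)$ and take $(e_1,e_2)$ to be an orthonormal frame at a uniform angle $\varphi$. By the spectral theorem,
$$\|(w_j\mathrm{Id}+\tilde R)g\|\le\chi\|(w_i\mathrm{Id}+\tilde R)g\|.$$

If $\theta_j^*=0$, then $|z_i/z_j|\le\chi|\cos\varphi_1|/|\cos\varphi_2|$, where each angle is uniform. By Cauchy–Schwarz, the $\eta$th moment of the last ratio is at most $(\mathbb E|\cos\varphi|^{2\eta}\,\mathbb E|\cos\varphi|^{-2\eta})^{1/2}$. The logarithm of this bound is smooth and even in $\eta$ and vanishes at zero, so it is $O(\eta^2)$.

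In general, put $\mathcal M=|\theta_j^*|(w_i+\|R\|)+\|(w_i\mathrm{Id}+\tilde R)g\|$. The numerator has absolute value at most $\chi\mathcal M$. The denominator is a trigonometric polynomial $f(\varphi)$ of degree at most two. Its quadratic part is even in $e_2$ and its linear part is odd, so $\|f\|_\infty\ge\mathcal M/2$.

Factor $|f(\varphi)|$ as a constant times at most four terms $|e^{\mathrm i\varphi}-\lambda_l|$ with $\lambda_l\in\mathbb C$. Then
$$\frac{\|f\|_\infty}{|f(\varphi)|}\le\prod_l\frac{1+|\lambda_l|}{|e^{\mathrm i\varphi}-\lambda_l|}.$$
Each factor has a universally bounded moment of order $1/2$. By Hölder's inequality, the product has a bounded moment of order $1/8$. Jensen's inequality gives the claim for smaller $\eta$. ∎

**Lemma 2.** *In the setting of either theorem (with $d$ large in Theorem 1), there is a constant $\eta_0\in(0,1/8]$ such that the following hold for all weights and each $\eta\le\eta_0$, with $\mu=\mu_\eta$.*

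*(a) The null weights outside $J$ are each at most $\mu$ and sum to at most $r\mu$. Moreover, $\|A_{-\bar S}\|\preccurlyeq n(\omega+\mu)$, and $\|Q_I^{-1}\|\preccurlyeq\omega+\mu$ for $1\le|I|\le2$.*

*(b) If $r=4n$ and $I$ contains at most one null index, then $\|A_{-I}^{-1}\|\preccurlyeq1/(n\mu)$.*

*(c) $\mathbb EV_\eta^+\le(1-\eta/C)V_\eta+C_\eta$.*

*The constants in (a) do not depend on $\eta$. Those in (b) may.*

*Proof.* In both settings, $r,n,m$ and $\ell$ are comparable.

(a) Start each of $r$ blocks with one element of $J$. Add the remaining null indices one at a time to a currently lightest block. Let $\mu_0$ be the final weight of the lightest block, so that $\min_Jw_i\le\mu_0\le\mu$. Before its last addition a block weighed at most $\mu_0$, and that addition is no heavier than its first element. So each block received at most $\mu_0$ in additions. This proves the first assertion, and (F2) gives the second.

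Let $P$ project onto the orthogonal complement of $\{x_l:l\in\bar S\setminus I\}$. It has rank at least $m/2$ and is independent of $X_I$. For every $x$, Cauchy–Schwarz gives
$$\|Px\|^4\le(x^\top A_{-I}^{-1}x)(x^\top PA_{-I}Px)\le(x^\top A_{-I}^{-1}x)\,\|A_{-\bar S}\|\,\|Px\|^2.$$
Thus $Q_I\succeq X_I^\top PX_I/\|A_{-\bar S}\|$, and (F1) applies.

(b) In an optimal partition, at least $3n$ blocks weigh at least $4^{-1/\eta}\mu$. Keep $2n$ of them that avoid $I$. From each, draw one index with probability proportional to its weight, and let $Z$ collect the chosen columns. Then $A_{-I}$ dominates $4^{-1/\eta}\mu$ times the average of $ZZ^\top$ over the draws. The smallest eigenvalue is concave, so Jensen's inequality and (F1) give the claim.

(c) We bound $V_\eta^+$ using the partition that is optimal for $w$. By convexity,
$$w^+(\mathcal B)^{-\eta}\le w(\mathcal B)^{-\eta}\sum_{j\in\mathcal B}\frac{w_j}{w(\mathcal B)}|z_j|^{-\eta}.\tag{22}$$
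Fix $i\in J$ and a block $\mathcal B$. If some $j\in\mathcal B$ has $w_j>w_i$, then Lemma 1 gives
$$\mathbb E(w_i^+/w^+(\mathcal B))^\eta\le\mathbb E(w_i^+/w_j^+)^\eta\le C.$$
Otherwise, (22) and Lemma 1 bound the left side by $e^{C_1\eta^2}(w_i/w(\mathcal B))^\eta$. This too is at most $C$ unless $w(\mathcal B)\le w_i/2$.

Suppose that $w(\mathcal B)\le w_i/2$ and $w_i\ge\max(\omega,\mu)$. By (a), for each $j\in\mathcal B$ we have $\|R\|\le Cw_i$ with probability at least $1/2$. Hence $\mathbb E\chi^\eta\le1-\eta/C$. In all cases, therefore,
$$\mathbb E\Big(\frac{w_i^+}{w^+(\mathcal B)}\Big)^\eta\le e^{C_1\eta^2}\Big(1-\frac\eta C\mathbf 1\{w_i\ge\max(\omega,\mu)\}\Big)\Big(\frac{w_i}{w(\mathcal B)}\Big)^\eta+C.$$
The indices with $w_i\ge\omega$ contribute at least $(\ell/r)V_\eta$ to $V_\eta$, and those with $w_i<\mu$ contribute at most one. Averaging over $i\in J$ and over blocks gives at most $e^{C_1\eta^2}(1-\eta/C)V_\eta+C$. For small $\eta$ this has the required form. If $r=D$, the proof is complete.

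If $r=4n$, new indices can enter $J$. Let $\Sigma=r^{-1}\sum_{i\in N\setminus J}w_i^+$. By concavity, their contribution to $V_\eta^+$ is at most $r^{-1}\sum_{\mathcal B}(\Sigma/w^+(\mathcal B))^\eta$. By Cauchy–Schwarz, (a) and (F2), we have $\Sigma/\|\beta\|\preccurlyeq\mu$. For $j\in N$, (4) and (5) give
$$\frac{\|\beta\|}{|z_j|}\le\frac{1+w_jq_j}{|G|}+w_j\|A_{-j}^{-1}x_j\|,\qquad G=\frac{x_j^\top\beta_{-j}}{\|\beta_{-j}\|}.$$
With (b), this yields $\mathbb E(\Sigma/|z_j|)^\eta\le C_\eta(\mu+w_j)^\eta$.

If $\mathcal B$ contains a weight larger than $\mu$, that coordinate alone gives $\mathbb E(\Sigma/w^+(\mathcal B))^\eta\le C_\eta$. Otherwise, (22) gives the bound $C_\eta(\mu/w(\mathcal B))^\eta$. The average over blocks is at most $C_\eta$. ∎

The next lemma is a ridgeless, coordinatewise version of the one-step formula in [11].

**Lemma 3.** *Under Assumption 1, let $\theta^*$, $w$ and indices $i\ne j$ depend arbitrarily on $d$. Suppose that $\sum_la_lb_l\ge\varepsilon d$ for a fixed $\varepsilon>0$. Then:*

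*(a) $\rho\,Q_{\{i,j\}}\to\mathrm{Id}$ in probability.*

*(b) If $i,j\in N$, then $\big(z_i/(\tau b_i),\,z_j/(\tau b_j)\big)$ converges in law to a standard Gaussian pair.*

*(c) For any $j$ and $x>0$, $\limsup\mathbb P(|z_j|\le x\tau b_j)\le\mathbb P(|G|\le x)$.*

*Proof.* By scaling, take $\rho=1$. On the set $\{l:a_l\ge\varepsilon/4\}$, the $a_l$ sum to at least $n-\varepsilon d/4$ and the $b_l$ sum to at least $3\varepsilon d/4$. So at least $n+\varepsilon d/2$ weights are at least $\varepsilon/4$.

Let $t_1=\operatorname{tr}A^{-1}$ and $t_2=\operatorname{tr}A^{-2}$. We use (F1), (F3), eigenvalue interlacing and a union bound. With probability $1-o(1)$, simultaneously for all $|I|\le2$,
$$\|A_{-I}^{-1}\|=O(1/d),\quad Q_I=t_1\mathrm{Id}+O(d^{-1/3}),\quad X_I^\top A_{-I}^{-2}X_I=t_2\mathrm{Id}+O(d^{-4/3}).\tag{23}$$
Work on this event. The identity $\operatorname{tr}(A^{-1}A)=n$ reads $\sum_lw_lq_l/(1+w_lq_l)=n$. Comparing with (6) gives $\min_lq_l\le1\le\max_lq_l$. Hence $t_1=1+o(1)$, which proves (a).

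Next,
$$\mathrm{Id}+W_IQ_I=(\mathrm{Id}+W_I)\big(\mathrm{Id}+\operatorname{diag}(a_I)(Q_I-\mathrm{Id})\big),$$
so its inverse is $(\mathrm{Id}+o(1))\operatorname{diag}(b_I)$. Since $A^{-1}X_I=A_{-I}^{-1}X_I(\mathrm{Id}+W_IQ_I)^{-1}$, we have uniformly in $l,l'$
$$x_l^\top A^{-2}x_{l'}=b_lb_{l'}\big(t_2\mathbf 1\{l=l'\}+o(1/d)\big).$$
The identity $t_1=\sum_lw_lx_l^\top A^{-2}x_l$ now gives $t_2=(1+o(1))/\sum_la_lb_l$.

The event (23) is invariant under sign changes of the columns. Condition on the columns up to sign. Then
$$\|\beta\|^2=\sum_{l,l'}\theta_l^*\theta_{l'}^*\,x_l^\top A^{-2}x_{l'}$$
has mean $(1+o(1))\tau^2$ and variance $o(\tau^4)$. So $\|\beta\|/\tau\to1$ in probability.

Finally, (4) gives, for a standard Gaussian vector $G_I$,
$$z_I=\operatorname{diag}(b_I)(\mathrm{Id}+o(1))\big(Q_I\theta_I^*+\|\beta_{-I}\|G_I\big),\qquad\|\beta-\beta_{-I}\|=o_P\big(\|\theta_I^*\|+\|\beta_{-I}\|\big).$$
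This proves (b). For (c), take $I=\{j\}$ and pass to a subsequence on which $\theta_j^*/\tau\to\lambda\in[-\infty,\infty]$. If $\lambda$ is infinite, then $|z_j|/(\tau b_j)\to\infty$ in probability. Otherwise $z_j/(\tau b_j)$ converges in law to $\lambda+G$, and $\mathbb P(|\lambda+G|\le x)\le\mathbb P(|G|\le x)$. ∎

**Lemma 4.** *Under Assumption 1, for all large $d$ and every $\theta^*$, there is $0<\varrho\le d^{-3}\min_S|\theta_j^*|$ with the following property. If $\|w-|\theta^*|\|_\infty\le\varrho$, then $\xi=\langle\log|z_i|\rangle$ satisfies $\mathbb E\xi^2\le C(1+\log V)^2$.*

*Proof.* The vector $\beta$ minimizes $\sum_jw_j(x_j^\top\beta-\theta_j^*/w_j)^2$. Compare it with the shortest vector that makes the terms in $\bar S$ vanish. That vector is independent of the other columns. By (F1), its expected squared norm is at most $4k/(n-|\bar S|-1)\le C$. Hence
$$\mathbb E\Big[\sum_{i\in N}w_iz_i^2+\sum_{j\in S}w_j(z_j-\theta_j^*/w_j)^2\Big]\le CD\omega.\tag{24}$$
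The arithmetic–geometric mean inequality and (9) give $\mathbb Ee^{2\xi}\le C\omega e^{-L}\le(2V)^C$. This bounds the positive part of $\xi$.

For the negative part, (5) gives
$$-\log|z_i|=\log(1+w_iq_i)-\log|G|-\log\|\beta_{-i}\|,\qquad i\in N.$$
Let $\omega_-$ be the $\lceil(n+d)/2\rceil$th largest weight. By (F1), $\mathbb Eq_i\le C/\omega_-$, and by (9), $\log\omega_-\ge L-C(1+\log V)$. So the first term has $L^2$ norm at most $C(1+\log V)+\log_+(w_i/e^L)$. By Jensen's inequality, the average of this bound over $N$ is at most $C(1+\log V)$. The second term is bounded in $L^2$.

For the third term, apply (24) with column $i$ deleted. Its right side is at most $CD\varrho$. Thus $\|X_S^\top\beta_{-i}\|\ge\sqrt k/2$ outside an event whose probability tends to zero with $\varrho$, uniformly in $w$, for fixed $d$ and $\theta^*$. Outside that event, $1/\|\beta_{-i}\|\le2\|X\|/\sqrt k\preccurlyeq1$.

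On the exceptional event, use $\|\beta_{-i}\|\ge\|y\|/(2\|\theta^*\|_\infty\|X\|^2)$. The logarithm of this bound has a finite fourth moment that does not depend on $\varrho$. For small $\varrho$, Cauchy–Schwarz gives $\mathbb E(\log_+(1/\|\beta_{-i}\|))^2\le C$. Minkowski's inequality completes the proof. ∎

## C Solving the scalar recursion

For $c>c_*$, the series $Y_c$ converges by the law of large numbers. It is continuous and strictly decreasing in $c$, and tends to zero as $c\to\infty$. At $c=c_*$ it diverges, because a centered random walk is recurrent. So $\mathbb E[1/(1+Y_c)]$ increases continuously from $0$ to $1$, and $c(p)$ is well defined. Below, $c=c(p)$.

Let $\nu_0$ be a law on $(0,\infty)$ with $\mathbb E_{\nu_0}[1/(1+Y)]=p$. Define $\nu_{t+1}$ as the law of
$$Y^{(t+1)}=\frac{1+Y^{(t)}}{c_t|G_t|},\qquad Y^{(t)}\sim\nu_t\ \text{independent of }G_t,$$
where $c_t$ is the unique number for which $\mathbb E_{\nu_{t+1}}[1/(1+Y)]=p$.

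**Lemma 5.** *Fix $\eta,K>0$. As $t\to\infty$, $c_t\to c$ and $\nu_t$ converges weakly to the law of $Y_c$, uniformly over all such $\nu_0$ with $\mathbb E_{\nu_0}Y^\eta\le K$.*

*Proof.* Decrease $\eta$ so that $\eta<1$ and $\vartheta=\mathbb E(c|G|)^{-\eta}<1$. Let $\Pi_l=\prod_{i=1}^l(c|G_i|)^{-1}$.

For a positive random variable $Z$, let $\mathcal H(Z)$ be the solution $x$ of $\mathbb E[x/(x+Z)]=p$. The functional $\mathcal H$ is strictly monotone, homogeneous of degree one and weakly continuous. Also $\mathcal H(Y_c)=1$.

Suppose that $Z'\ge0$ is independent of $\Pi_t$ and has a bounded $\eta$th moment. Then, with $C$ depending on that bound,
$$\Big|\log\mathcal H\Big(\sum_{l\le t}\Pi_l+\Pi_tZ'\Big)\Big|\le C\vartheta^t\qquad(t\ge1).\tag{25}$$
Indeed, the argument $Z$ of $\mathcal H$ satisfies $\mathbb E\min(1,|Z-Y_c|)\le\mathbb E|Z-Y_c|^\eta\le C\vartheta^t$. The function $x\mapsto\mathbb E[x/(x+Y_c)]$ has derivative bounded below on $[1/2,2]$, which gives (25) for large $t$. For the remaining $t$, use $Z\ge\Pi_1$ and the moment bound.

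Put $f_t=\prod_{i<t}(c_i/c)$. Unrolling the recursion for $f_tY^{(t)}$ gives
$$f_tY^{(t)}\overset{d}{=}\sum_{l=1}^tf_{t-l}\Pi_l+\Pi_tY^{(0)},\qquad f_t=\mathcal H(f_tY^{(t)}).$$
Since $f_0=1$, (25) implies
$$e^{-C\vartheta^t}\min_{i<t}f_i\le f_t\le e^{C\vartheta^t}\max_{i<t}f_i.$$
Hence $1/C\le f_t\le C$ for all $t$.

Take any sequence of admissible initial laws and any sequence of times tending to infinity. Shift each $(f_t)$ by the corresponding time, and pass to a pointwise convergent subsequence. The limit $(\bar f_t)_{t\in\mathbb Z}$ takes values in $[1/C,C]$ and solves
$$\bar f_t=\mathcal H\Big(\sum_{l\ge1}\bar f_{t-l}\Pi_l\Big).\tag{26}$$
Both claims follow once we show that $\bar f$ is constant.

Let $f^*=\sup\bar f$. Shift $\bar f$ along times at which it approaches $f^*$, and take a limit. This gives a solution of (26) that attains its maximum $f^*$ at time zero. By strict monotonicity, that solution equals $f^*$ at all negative times. So, for each $\varepsilon>0$, there are arbitrarily long windows on which $\bar f\ge f^*-\varepsilon$.

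After such a window of length $T$, induction with (25) and (26) shows that all later values are at least $(f^*-\varepsilon)\exp(-C\sum_{l\ge T}\vartheta^l)$. Therefore $\bar f_t\to\sup\bar f$ as $t\to+\infty$.

The same argument gives $\bar f_t\to\inf\bar f$. In that direction, the terms preceding the window are absorbed into $Z'$ in (25), as a constant multiple of an independent copy of $Y_c$. So $\bar f$ is constant. ∎

**Proof of Proposition 1.** Put $x=1/Y_c$, $a=x/(1+x)$ and $b=1-a$. Then $\mathbb Ea=p$ and $\Delta(p)=p/(c^2\,\mathbb E[ab])$. By stationarity, $x$ has the law of $ca|G|$ with $G$ independent of $a$. Thus
$$\mathbb Ex=cp\sqrt{2/\pi},\qquad\mathbb Ex^2=c^2\,\mathbb Ea^2.$$
Since $a^2=x\cdot ab$, Cauchy–Schwarz gives $p^2\le\mathbb Ex\;\mathbb E[ab]$. Hence
$$\Delta(p)\le\frac{\sqrt{2/\pi}}c<\frac{\sqrt{2/\pi}}{c_*}=(\pi e^\gamma)^{-1/2}=0.4227\ldots$$

Since $x-a=xa$, Cauchy–Schwarz also gives $\mathbb Ex-p\le c\,\mathbb Ea^2$. So
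$$\mathbb E[ab]=p-\mathbb Ea^2\le p\big(1-\sqrt{2/\pi}+1/c\big),$$
and $\Delta(p)\ge(c+(1-\sqrt{2/\pi})c^2)^{-1}$. As $p\to0$ we have $c\to c_*=1.8873\ldots$, and this bound tends to $0.3835\ldots$ ∎

## D Other reweighting exponents

**Proof of Proposition 2.** Now $w^{(t)}=|\theta^{(t)}|^{2\alpha}$ for $t\ge1$. Constants may depend on all parameters of the problem.

(a) For $i\in N$, (5) gives $|\theta_i^+|=\|\beta_{-i}\||G|/(w_i^{-1}+q_i)$, with $G$ standard Gaussian. Moreover,
$$q_i\le\frac{\|x_i\|^2\,\|(X_{-i}X_{-i}^\top)^{-1}\|}{\min_lw_l},\qquad\|\beta_{-i}\|\ge\frac{\|y\|}{\|X\|^2\max_lw_l},$$
where $X_{-i}$ is $X$ without column $i$.

Let $g_t=-\log\min_N|\theta_i^{(t)}|$. On the event of convergence, the largest weight stays bounded and the smallest is eventually $e^{-2\alpha g_t}$. So eventually $g_{t+1}\le2\alpha g_t+\Xi_t$, where the $\Xi_t\ge0$ have uniformly bounded conditional second moments.

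By the martingale law of large numbers, the running averages of $\Xi_t$ are almost surely bounded. Since $2\alpha<1$, the running averages of $g_t$ are then bounded above. But convergence forces $g_t\to\infty$, so it has probability zero.

(b) Fix $j\in S$. Let $\omega_t$ be the $n$th largest of the numbers $|\theta_i^{(t)}|$ with $i\ne j$, and now put $g_t=\log(|\theta_j^{(t)}|/\omega_t)$. We use two observations. First,
$$\|A^{-1}\|\le\omega_t^{-2\alpha}\max_{|I|=n}\|X_I^{-1}\|^2.$$
Second, $y=X\theta^{(t+1)}$, and the distance from $y$ to the span of any $n-1$ columns other than $x_j$ is the absolute value of a Gaussian with variance at least $(\theta_j^*)^2$. Hence, for $t\ge1$,
$$|\theta_j^{(t+1)}|\le\Xi_te^{2\alpha g_t},\qquad\omega_{t+1}+|\theta_j^{(t+1)}|\ge1/\Xi_t,$$
where $\Xi_t\ge1$ is a fixed function of $X^{(t)}$ with $\mathbb E\log\Xi_t<\infty$. It follows that
$$g_{t+1}\le2\alpha g_t+\log(2\Xi_t^2)$$
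whenever the right side is negative.

For large $B$, with positive probability $\log(2\Xi_t^2)\le Bt$ for all $t\ge1$. Independently, $g_1$ lies below any given number with positive probability, because shrinking column $j$ of $X^{(0)}$ to zero sends $g_1$ to $-\infty$. Since $2\alpha>1$, a sufficiently negative $g_1$ makes $-g_t$ grow exponentially on the intersection of these events. Therefore $\theta_j^{(t)}\to0$ with positive probability. ∎
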